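\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sm}{\mathrm{softmax}}

\title{Minimax Regret of Private Federated Prediction from Experts:\\ Horizon-Free Communication and the Price of an Untrusted Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\eps$-differentially private federated online prediction from $d$ experts, with $m$ clients, horizon $T$, and a stochastic adversary whose losses are convex, $\alpha$-Lipschitz and $\beta$-smooth. Our algorithm \textbf{Fed-Relay} has per-client regret
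\[
O\Big(\alpha+\alpha\sqrt{\tfrac{T\log d}{m}}+\sqrt{\tfrac{\alpha\beta T\log d}{m\eps}}+\tfrac{\alpha\log d}{m\eps}\Big)
\]
and communicates $O(md\log(2m/\eps))$ scalars in total. Compared with the main theorem of Gao, Huang and Yang (2024), the privacy term is smaller by more than a factor $m^{1/4}$, the statistical term no longer depends on $\beta$, and the communication no longer grows with $T$. For large $d$ we prove a lower bound that matches this regret up to an absolute constant. We then require the messages to be private as well. For large $d$, a second algorithm, \textbf{Fed-Local}, and a second lower bound determine the minimax regret in this model up to logarithmic factors, and up to a constant for long horizons. The two models are separated: with an untrusted server, collaboration still reduces the cost of privacy, but it does not reduce the statistical term at all.
\end{abstract}

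\section{Introduction}

In federated learning \citep{mcmahan}, clients learn together through a server while their data stay local. In the online version the clients play in parallel, and the hope is that each suffers less regret than it would alone.

Differential privacy (DP) was brought to online learning by \citet{dnpr}, and \citet{asi23} studied it for online prediction from experts (OPE) with a single player. \citet{gao} introduced the federated problem. Their main theorem concerns stochastic adversaries with smooth convex losses on the simplex. Writing $L=\ln d$, it gives an $\eps$-DP algorithm whose per-client regret and communication cost are
\begin{equation}\label{eq:old}
O\Big((\alpha+\beta)\log T\sqrt{\frac{TL}{m}}+\frac{L\log T\sqrt{\alpha\beta T}}{m^{1/4}\sqrt\eps}\Big)
\qquad\text{and}\qquad
O\Big(m^{5/4}d\sqrt{\frac{T\eps\beta}{\alpha L}}\Big).
\end{equation}
A variant that adds noise at the server (their Theorem~7) replaces $m^{1/4}$ by $\sqrt m$ in the regret, and $m^{5/4}$ by $m^{3/2}$ in the communication. They obtain logarithmic communication only for almost linear losses, and give no lower bound for stochastic adversaries. This leaves the following question.
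\begin{center}
\emph{What is the best possible speed-up against stochastic adversaries,\\ and how much communication and trust does it require?}
\end{center}

Our answer is stated in terms of two rates, for a trusted and an untrusted server:
\begin{align*}
R_{\rm tr}&=\alpha+\alpha\sqrt{\frac{TL}{m}}+\sqrt{\frac{\alpha\beta TL}{m\eps}}+\frac{\alpha L}{m\eps},\\
R_{\rm un}&=\alpha\sqrt T+\frac{\alpha}{\sqrt m\,\eps}+\Big(\frac{\alpha^2\beta T}{m\eps^2}\Big)^{1/3}+\sqrt{\frac{\alpha\beta T}{m\eps}} .
\end{align*}

\begin{itemize}
\item \textbf{Smaller regret with horizon-free communication.} Under the assumptions and the privacy definition of \citet{gao}, Fed-Relay has regret $O(R_{\rm tr})$. Its communication is bounded independently of $T$ and $\beta$ (Theorem~\ref{thm:main}). The regret improves on the earlier bounds even for $m=1$. For example, when $\alpha=\eps=1$ and $\beta=\sqrt T$, the bound \eqref{eq:old} is vacuous and ours is $O(T^{3/4}\sqrt L)$.

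\item \textbf{Matching lower bound.} For large $d$, every $\eps$-DP algorithm has regret $\Omega(\min\{\alpha T,R_{\rm tr}\})$, whatever it communicates (Theorem~\ref{thm:lb}). No logarithmic gap remains.

\item \textbf{Minimax regret with an untrusted server.} If the messages must also be $\eps$-DP and $d$ is large, the minimax regret is $\min\{\alpha T,R_{\rm un}\}$ up to logarithmic factors (Theorems~\ref{thm:unlb} and~\ref{thm:un}). In particular, no protocol with private messages achieves the regret in \eqref{eq:old}.
\end{itemize}

Table~\ref{tab} compares the bounds. Appendix~\ref{app:related} discusses earlier work and the ideas we take from it.

\begin{table}[t]
\caption{Federated OPE with stochastic adversaries under $\eps$-DP}\label{tab}
\centering
\adjustbox{max width=\linewidth}{
\begin{tabular}{llcc}
\toprule
Private object & Result & Per-client regret & Communication\\
\midrule
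Predictions & \citet{gao}, Thm.~1 & $O\big((\alpha+\beta)\log T\sqrt{TL/m}+L\log T\sqrt{\alpha\beta T/(\sqrt m\,\eps)}\big)$ & $O\big(m^{5/4}d\sqrt{T\eps\beta/(\alpha L)}\big)$\\
& \citet{gao}, Thm.~7 & $O\big((\alpha+\beta)\log T\sqrt{TL/m}+L\log T\sqrt{\alpha\beta T/(m\eps)}\big)$ & $O\big(m^{3/2}d\sqrt{T\eps\beta/(\alpha L)}\big)$\\
& Fed-Relay (\textbf{Theorem \ref{thm:main}}) & $O(R_{\rm tr})$ & $O(md\log(2\min\{T,m/\eps\}))$\\
& Lower bound (\textbf{Theorem \ref{thm:lb}}) & $\Omega(R_{\rm tr})$ & any\\
\midrule
Transcript & Fed-Local (\textbf{Theorem \ref{thm:un}}) & $O(L^2\log(2T)\,R_{\rm un})$ & $O(md\log 2T)$\\
& Lower bound (\textbf{Theorem \ref{thm:unlb}}) & $\Omega(R_{\rm un})$ & any\\
\bottomrule
\end{tabular}}

\smallskip
{\scriptsize $L=\ln d$. The lower bounds assume large $d$ and are capped at $\alpha T$.}
\end{table}

\section{Preliminaries}

\textbf{Federated online prediction from experts.} Let $d\ge2$, and let $\X$ be the probability simplex in $\mathbb R^d$, with vertices $e_1,\dots,e_d$. In round $t\in[T]$, client $i\in[m]$ plays $x_{i,t}\in\X$ and then observes a loss $l_{i,t}$. The $N=mT$ losses are drawn IID from an unknown distribution. Every loss is convex and differentiable, with
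\[
\|\nabla l(x)\|_\infty\le\alpha,\qquad \|\nabla l(x)-\nabla l(y)\|_\infty\le\beta\|x-y\|_1 .
\]
The classical experts problem is the case $\beta=0$. Let $F=\E l$, let $x^\star$ minimize $F$ on $\X$, and put $\err(x)=F(x)-F(x^\star)\in[0,2\alpha]$. As in the proof of \eqref{eq:old}, the per-client regret is
\[
\Reg(T,m)=\frac1m\sum_{i,t}\E\,\err(x_{i,t}).
\]
Our upper bounds also hold for the expected regret against the best point in hindsight. Indeed, let $G=\sum_{i,t}(\nabla l_{i,t}(x^\star)-\nabla F(x^\star))$. Convexity and optimality of $x^\star$ give $\sum_{i,t}(l_{i,t}(x)-l_{i,t}(x^\star))\ge\langle G,x-x^\star\rangle$ for all $x$. Since $\E G=0$ and $\E\min_jG_j\ge-\alpha\sqrt{2NL}$, the two regrets differ by at most $\alpha\sqrt{2TL/m}$.

\medskip\noindent
\textbf{Differential privacy.} Two arrays $(l_{i,t})$ are neighbors if they differ in one loss. A random output $Y$ is $(\eps,\delta)$-DP if $\mathbb P_{\mathcal S}(Y\in O)\le e^\eps\mathbb P_{\mathcal S'}(Y\in O)+\delta$ for all neighbors $\mathcal S,\mathcal S'$ and all events $O$. It is $\eps$-DP if this holds with $\delta=0$.

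\begin{definition}
An algorithm is \emph{$\eps$-DP} if its array of predictions $(x_{i,t})$ is $\eps$-DP. It is \emph{transcript $\eps$-DP} if the joint record of its public coins, messages and predictions is $\eps$-DP.
\end{definition}

The first notion is Definition~1 of \citet{gao}. It does not constrain the messages, so we call it the trusted-server model. The second models an untrusted server. We assume $\eps\in(0,1]$ throughout; for larger budgets one can run the algorithms with $\eps=1$.

\medskip\noindent
\textbf{Communication model.} As in \citet{gao}, clients exchange messages with the server between rounds, without latency. The cost is the total number of scalars sent in either direction. All implied constants below are absolute.

\section{Federated OPE with a Trusted Server}

\subsection{Intuition behind Algorithm Design}

A Frank--Wolfe method builds a point from $K$ vertices, at an approximation error of order $\beta/K$. Choosing the vertices privately from $n$ samples costs about $\alpha KL/(n\eps)$, so $K$ should grow like $\sqrt n$. In \citet{gao}, every client sends a $d$-dimensional vector for every vertex, which is why the communication grows like $\sqrt T$. Their method also needs an accurate gradient at every step, and tracking it causes the term $\beta\sqrt{TL/m}$.

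We draw each vertex from exponential weights on the \emph{sum} of all gradients so far. No single gradient has to be accurate, and the draw is itself private. The whole state consists of two vectors, so it can travel to the data. Each client is then contacted once, however large $K$ is.

\subsection{Algorithm Design}

\textbf{Private optimization subroutine.} Algorithm~\ref{alg:fw} receives $h$ blocks of $n$ losses each. This section uses $h=1$, and Section~\ref{sec:un} uses $h=m$. Let $A_k=k(k+1)/2$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
\kappa=\sqrt{\frac{\beta n\eps}{h\alpha L}},\qquad r=\min\{n,\max\{1,\lceil\kappa\rceil\}\},\qquad b=\lfloor n/r\rfloor,\qquad K=hr,\\
\lambda=\min\Big\{\frac{\sqrt{nL}}{\alpha},\frac{\eps b}{8\alpha}\Big\},\qquad \eta=\frac{\lambda h}{A_K}.
\end{gathered}
\end{equation}
We write $\sm(c)_j=e^{c_j}/\sum_{j'}e^{c_{j'}}$. Starting from the uniform vector $x_0$, the iterates follow
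\begin{equation}\label{eq:fw}
x_k=\Big(1-\frac2{k+1}\Big)x_{k-1}+\frac2{k+1}\,e_{J_k}.
\end{equation}

\begin{algorithm}[h]
\caption{Gibbs-FW$(h,n)$}\label{alg:fw}
\begin{algorithmic}[1]
\FOR{$k=1$ to $K$}
\STATE If $r$ divides $k-1$, set $S\leftarrow0\in\mathbb R^d$.
\STATE Let $g_k$ be the average gradient at $x_{k-1}$ of the next $b$ unused losses of block $\lceil k/r\rceil$.
\STATE Set $S\leftarrow S+kg_k$ and $w_k=\sm(-\eta S)$.
\STATE Draw $J_k\sim w_k$ and compute $x_k$ by \eqref{eq:fw}.
\ENDFOR
\STATE \textbf{Return} $x_K$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Phases.} Phase $p\ge0$ of Fed-Relay consists of the rounds $t\le T$ with $2^p\le t<2^{p+1}$. In phase $0$ all clients play $x_0$. Throughout a phase $p\ge1$, each client plays one point, computed with fresh randomness from the losses of phase $p-1$.

\medskip\noindent\textbf{Solo phases.} If $2^p\le\eps T/m$, each client runs Gibbs-FW$(1,2^{p-1})$ on its own losses. Nothing is communicated.

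\medskip\noindent\textbf{Joint phases.} Otherwise the clients execute one run of Gibbs-FW$(1,m2^{p-1})$, with the losses listed client by client. For $i=1,\dots,m$ in turn, the server sends the current pair $(x,S)$ to client $i$, which advances the run through its own losses and returns the pair. A batch may span several clients, since $S$ can be updated one summand $k\nabla l(x_{k-1})/b$ at a time. The server then broadcasts $x_K$.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
For all $m,T\ge1$, $d\ge2$, $\alpha>0$, $\beta\ge0$ and $\eps\in(0,1]$, Fed-Relay (i) is $\eps$-DP, (ii) has per-client regret
\[
O\Big(\alpha+\alpha\sqrt{\frac{T\ln d}{m}}+\sqrt{\frac{\alpha\beta T\ln d}{m\eps}}+\frac{\alpha\ln d}{m\eps}\Big),
\]
and (iii) communicates at most $5md\log_2(2\min\{T,m/\eps\})$ scalars.
\end{theorem}

\begin{proof}[Proof sketch]
Each draw is an exponential mechanism with budget $\eps/r$. Since $w_k$ already includes $g_k$, its regret on the observed gradients is at most $L/\eta$. Using $g_k$ in this way creates a bias, which a stability argument bounds. For $h=1$ the resulting error is $O(L/\lambda+\alpha^2\lambda/n+\beta/K)$. Summing this over the phases would cost an extra logarithm in the last term of $R_{\rm tr}$. To avoid it, we bound the error of the early phases by increments of a log-partition function, which telescope. Appendix~\ref{app:main} has the full proof.
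\end{proof}

The terms $\alpha$ and $\alpha L/(m\eps)$ are not displayed in \eqref{eq:old}, but Theorem~\ref{thm:lb} shows that both are necessary. For linear losses our privacy term is $\alpha L/(m\eps)$, compared with $\alpha L\log T/(\sqrt m\,\eps)$ in Corollary~1 of \citet{gao}. A change of parameters also covers approximate DP, where their Theorem~6 has $m^{-1/3}$ in place of our $m^{-2/3}$.

\begin{corollary}\label{cor:approx}
Let $\delta\in(0,1)$ and $\eps'=\eps/\sqrt{8\ln(e/\delta)}$. There is an algorithm with $(\eps,\delta)$-DP predictions, communication $O(md\log2T)$, and regret
\[
O\Big(\alpha+\alpha\sqrt{\frac{TL}m}+(\beta T)^{1/3}\Big(\frac{\alpha L}{m\eps'}\Big)^{2/3}+\Big(\frac{\alpha L}{\eps'}+\beta\Big)\frac{\log 2T}{m}\Big).
\]
\end{corollary}

\begin{remark}[What the clients see]
The relay shows the non-private vector $S$ to the clients. If this is undesirable, the server can keep $S$, send $x_{k-1}$ to the clients that hold batch $k$, and collect their gradient sums. The predictions are unchanged, and clients receive only $\eps$-DP iterates. A phase has at most $m+K$ batch--client pairs, so the total cost rises by $O(d\sqrt{mT\eps\beta/(\alpha L)})$. This is a factor $m^{3/4}$ below the cost in \eqref{eq:old}.
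\end{remark}

\begin{remark}[Finite precision]\label{rem:bits}
The proof uses only that the sampled gradients are conditionally IID, unbiased and bounded by $\alpha$. We may therefore round each gradient coordinate to $\pm\alpha$ without bias. Then $bS/\alpha$ and $A_kx_k$ are integer vectors with entries of size at most $N^2$, so each scalar needs $O(\log 2N)$ bits.
\end{remark}

\section{Federated OPE with a Trusted Server: Lower Bounds}

Smoothness lets the adversary force a good prediction to spread its mass over $k$ experts. The learner must then identify a $k$-subset, which has about $kL$ nats of entropy, from losses that are rarely informative.

\begin{theorem}\label{thm:lb}
Suppose $d\ge2^{16}$ and $d\ge64\min\{(mT)^2,\beta mT\eps/\alpha\}$. For every $\eps$-DP algorithm there is a stochastic adversary with $\Reg(T,m)=\Omega(\min\{\alpha T,R_{\rm tr}\})$.
\end{theorem}

\begin{proof}[Proof sketch]
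We plant a set of $k$ experts with advantage $\gamma$ and add a Huber penalty of curvature $\gamma k\le\beta$. Group privacy hides the set as long as $\gamma\lesssim\alpha kL/(N\eps)$. Optimizing over $k$ gives both privacy terms, and Fano's inequality gives the statistical term. See Appendix~\ref{app:lb}.
\end{proof}

The factor $md$ in the communication is also needed for a $\sqrt m$-fold speed-up. Bounds of the following kind are due to \citet{shamir} and \citet{braverman}. We record a version for our model because it follows from a lemma that we need anyway. An algorithm \emph{uses $B$ bits} if, for each value of the public coins, the record of its messages (including senders and times) takes at most $2^B$ values.

\begin{proposition}\label{prop:comm}
There is a constant $C$ such that the following holds for $d\ge8$ and $M\ge C\ln(2m)$. If an algorithm, private or not, uses $B$ bits and has regret at most $\alpha\sqrt{T/M}$ for all distributions of linear losses, then $B=\Omega(Md/\ln(2m))$.
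\end{proposition}

The statistical term of Theorem~\ref{thm:main} corresponds to $M\asymp m/L$. By Remark~\ref{rem:bits}, Fed-Relay is within logarithmic factors of the communication that this term requires.

\section{Federated OPE with an Untrusted Server}\label{sec:un}

\subsection{Lower Bound}

\begin{theorem}\label{thm:unlb}
There is a constant $C$ such that the following holds for $d\ge C(mT)^2$. For every transcript $\eps$-DP algorithm, with arbitrary interaction, there is a stochastic adversary with
\[
\Reg(T,m)=\Omega\Big(\min\Big\{\alpha T,\ R_{\rm un}+\alpha\sqrt{TL}+\sqrt{\frac{\alpha\beta TL}{m\eps}}\Big\}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Give one expert an advantage that is a small multiple of $\alpha\sqrt{L/T}$. No client can find it alone. A private transcript carries at most $N\eps$ nats about the data, which is too little to report on $d$ candidates. For the privacy terms we reuse the planted sets. The likelihood ratio of the transcript is a product over clients, and the deviations of its factors from $1$ are orthogonal. Evidence therefore accumulates at rate $\sqrt m$. See Appendix~\ref{app:unlb}.
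\end{proof}

\begin{remark}
\citet[Remark 2]{gao} describe the messages of their algorithm as private too. Their argument treats one coordinate of a message at a time, whereas a message has $d$ coordinates. Theorem~\ref{thm:unlb} shows that no other calibration of the noise can keep their regret bound. For $\alpha=\eps=1$, $\beta=0$, $m=\lceil\sqrt T\rceil$ and $d=\lceil C(mT)^2\rceil$, their bound is $\tilde O(T^{1/4})$, while transcript privacy forces regret $\Omega(\sqrt T)$. This does not contradict their theorem, which is stated for the predictions.
\end{remark}

\subsection{Algorithm Design}

Fed-Local has the same phases as Fed-Relay. In phase $p\ge1$, each client holds $n=2^{p-1}$ losses from the preceding phase. One of the following two procedures computes a point, which is broadcast and played throughout the phase.

\medskip\noindent\textbf{Private relay.} Run Gibbs-FW$(m,n)$, where block $i$ is the data of client $i$. Since $S$ is reset between blocks, only the iterate is passed on. Lemma~\ref{lem:util} bounds the expected error by
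\begin{equation}\label{eq:B1}
9\alpha\sqrt{\frac Ln}+24\sqrt{\frac{\alpha\beta L}{mn\eps}}+\frac{16\alpha L}{n\eps}.
\end{equation}

\noindent\textbf{Group search.} The last term of \eqref{eq:B1} does not decrease with $m$. To reduce it, several clients choose each vertex together. For $K\in[m]$, form $K$ disjoint groups of $\lfloor m/K\rfloor$ clients, and let $D=\lceil\log_2d\rceil$. Group $k$ chooses $J_k$ in \eqref{eq:fw} as follows. Each member $i$ receives $x_{k-1}$ and computes its average gradient $\hat\mu_i$ at that point. Start from $V=[d]$. While $|V|>1$, split $V$ by a fixed rule into parts $V_0,V_1$ of size at most $\lceil|V|/2\rceil$, and let each member send
\[
\min_{j\in V_0}\hat\mu_{i,j}-\min_{j\in V_1}\hat\mu_{i,j}+\mathrm{Lap}\Big(\frac{4\alpha D}{n\eps}\Big).
\]
The server keeps $V_0$ if the average message is at most $0$, keeps $V_1$ otherwise, and announces its choice to the group. The last remaining index is $J_k$. With $\omega_n=\alpha/(n\eps\sqrt m)$, Lemma~\ref{lem:search} bounds the expected error of $x_K$ by
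\begin{equation}\label{eq:B2}
4D\alpha\sqrt{L/n}+8D^2\omega_n\sqrt K+8\beta/K .
\end{equation}

In each phase, Fed-Local uses the procedure, and the value of $K$, with the smallest bound. This choice does not depend on the data.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:un}
Fed-Local (i) is transcript $\eps$-DP, (ii) has per-client regret
\[
O\Big(\min\Big\{L^2\ln(2T)\,R_{\rm un},\ \ \alpha\sqrt{TL}+\sqrt{\frac{\alpha\beta TL}{m\eps}}+\frac{\alpha L\ln(2T)}{\eps}\Big\}\Big),
\]
and (iii) communicates $O(md\log2T)$ scalars.
\end{theorem}

The proof is in Appendix~\ref{app:un}. When $T\eps^2\ge L\ln^2(2T)$, the last term is at most $\alpha\sqrt{TL}$, so Theorems~\ref{thm:unlb} and~\ref{thm:un} match.

\begin{corollary}
If $d\ge C(mT)^2$ and $T\eps^2\ge L\ln^2(2T)$, the minimax regret under transcript $\eps$-DP is
\[
\Theta\Big(\min\Big\{\alpha T,\ \alpha\sqrt{TL}+\sqrt{\frac{\alpha\beta TL}{m\eps}}\Big\}\Big).
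\]
\end{corollary}

\begin{remark}
In this range, take $\beta=\alpha$ and $m\le T$. The best speed-up over a single player is then $\Theta(\sqrt m)$ with a trusted server, and $\Theta(\sqrt{\min\{m,1/\eps\}})$ with an untrusted one.
\end{remark}

\section{Conclusions}

For stochastic adversaries and many experts, we determined the minimax regret of private federated OPE up to a constant, and attained it with communication independent of the horizon. We also identified which part of the speed-up survives when the server is untrusted. Three limitations remain. The regret lower bounds need large $d$, and for small $d$ rates polynomial in $d$ can be better. With an untrusted server and very small $\eps$, there is a logarithmic gap. Finally, a relay makes $m$ sequential exchanges per phase, which would matter in a model with latency.

\appendix

\section{Related Work}\label{app:related}

\textbf{Private optimization in $\ell_1$ geometry.} Private Frank--Wolfe goes back to \citet{ttz}. \citet{asi21} added variance reduction and obtained the pure-DP rate $\tilde O(1/\sqrt{n\eps})$ for constant $\alpha$ and $\beta$. Their method underlies \citet{asi23} and \citet{gao}. Thus, for $\beta\asymp\alpha$, the polynomial order of $R_{\rm tr}$ was already attainable with communication growing like $\sqrt T$. Theorem~\ref{thm:main} removes that growth, the extra logarithms, and the term linear in $\beta$.

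The closest algorithm to Gibbs-FW is that of \citet{ggp}. They combine the privacy of sampling from exponential weights \citep{hsu} with the averaging scheme of \citet{cutkosky}. For smooth losses they obtain a privacy term of order $(n\eps)^{-2/5}$ under approximate DP. We use the same two ingredients, but treat the average of the sampled vertices as the iterate itself, so there is no sparsification bias in the gradients. Our analysis uses the be-the-leader inequality \citep{kv}, replace-one stability \citep{be}, and the localization idea of \citet{catoni}.

\medskip\noindent\textbf{Private stochastic experts.} For one player and linear losses, \citet{cesari} obtain the optimal gap-dependent regret, whose privacy term $L/\eps$ is also free of $T$.

\medskip\noindent\textbf{Communication.} Passing a mirror descent state from machine to machine appears, without privacy, in \citet{acharya}. The hidden-coordinate instance and its information-theoretic analysis come from \citet{shamir} and \citet{braverman}. Lemma~\ref{lem:info} is a self-contained variant of their arguments.

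\medskip\noindent\textbf{Untrusted servers.} \citet{lowy} study this model for convex optimization in Euclidean geometry. Polynomial costs in $d$ are known for locally private sparse estimation \citep{duchi}, for federated sparse mean estimation \citep{znz}, and for selection through noisy aggregation \citep{asi26}. Section~\ref{sec:un} determines what remains achievable when $d$ is too large to pay such costs. The search over minima is Steinke's binary tree algorithm for selection, as described by \citet{lm}; we average its queries across clients. The packing method for pure DP is due to \citet{ht}.

\section{Proofs for Fed-Relay}\label{app:main}

Write $\mu_k=\nabla F(x_{k-1})$, and let $H(w)\in[0,L]$ be the entropy of $w\in\X$. Recall that $\sm(c)$ maximizes $H(w)+\langle c,w\rangle$ over $\X$, with maximum value $\ln\sum_je^{c_j}$. The parameters \eqref{eq:par} satisfy
\begin{equation}\label{eq:basic}
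rb\ge\frac n2,\qquad \frac{\eta K}{b}=\frac{2\lambda h}{(K+1)b}\le\frac{2\lambda}{rb}.
\end{equation}

\subsection{Analysis of Gibbs-FW}

\begin{lemma}\label{lem:priv}
Fix the iterate at the start of a block. Given the earlier draws of the block, each draw is $8\alpha\lambda/(rb)$-DP in the losses of the block. Under \eqref{eq:par}, the $r$ draws together, and hence the iterates of the block, are $\eps$-DP.
\end{lemma}
\begin{proof}
Fixing the earlier draws fixes every point at which a gradient has been evaluated. Replacing one loss then changes at most one summand of $S$, by at most $2\alpha K/b$ in $\ell_\infty$. By \eqref{eq:basic}, $\eta S$ changes by at most $4\alpha\lambda/(rb)$. Each softmax probability therefore changes by a factor of at most $e^{8\alpha\lambda/(rb)}\le e^{\eps/r}$. Multiply over the $r$ draws.
\end{proof}

\begin{lemma}\label{lem:fw}
For any indices $J_1,\dots,J_K$, the iterates \eqref{eq:fw} satisfy
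\[
\err(x_K)\le\frac1{A_K}\sum_{k=1}^Kk\langle\mu_k,e_{J_k}-x^\star\rangle+\frac{8\beta}{K+1}.
\]
\end{lemma}
\begin{proof}
Let $\theta_k=2/(k+1)$. The simplex has $\ell_1$-diameter $2$, so smoothness gives
\[
F(x_k)\le F(x_{k-1})+\theta_k\langle\mu_k,e_{J_k}-x_{k-1}\rangle+2\beta\theta_k^2 .
\]
Convexity gives $\langle\mu_k,x^\star-x_{k-1}\rangle\le-\err(x_{k-1})$. Since $A_k\theta_k=k$ and $A_k(1-\theta_k)=A_{k-1}$,
\[
A_k\err(x_k)\le A_{k-1}\err(x_{k-1})+k\langle\mu_k,e_{J_k}-x^\star\rangle+4\beta .
\]
Sum over $k$ and divide by $A_K$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $y_1,\dots,y_b$ be IID in $[-\alpha,\alpha]^d$, with mean $\mu$ and average $g$. For fixed $c\in\mathbb R^d$ and $\theta\ge0$, let $w=\sm(c-\theta g)$. Then $\E\langle\mu-g,w\rangle\le2\alpha^2\theta/b$.
\end{lemma}
\begin{proof}
At a point where softmax equals $w$, its derivative in direction $u$ has coordinates $w_j(u_j-\langle w,u\rangle)$. The $\ell_1$ norm of this vector is at most the standard deviation of $u_j$ under $j\sim w$, hence at most $\|u\|_\infty$. So softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

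Replace $y_1$ by an independent copy $y_1'$, and call the resulting weights $w'$. Then $\|w-w'\|_1\le2\alpha\theta/b$. By symmetry,
\[
\E\langle\mu-g,w\rangle=\E\langle y_1'-y_1,w\rangle=\tfrac12\E\langle y_1'-y_1,w-w'\rangle\le 2\alpha^2\theta/b.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:util}
For any $r\in[n]$ and $\lambda>0$, with $b,K,\eta$ as in \eqref{eq:par}, Gibbs-FW$(h,n)$ satisfies
\begin{equation}\label{eq:gen}
\E\,\err(x_K)\le\frac L\lambda+\frac{8\alpha^2\lambda}{n}+\frac{8\beta}{hr}.
\end{equation}
With the values of $r$ and $\lambda$ in \eqref{eq:par},
\begin{equation}\label{eq:tuned}
\E\,\err(x_K)\le9\alpha\sqrt{\frac Ln}+24\sqrt{\frac{\alpha\beta L}{hn\eps}}+\frac{16\alpha L}{n\eps}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi(S)=\min_{w\in\X}\{\langle S,w\rangle-H(w)/\eta\}$. If $S$ is the state before the update at step $k$, then $w_k$ attains $\Psi(S+kg_k)$. Hence
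\[
\Psi(S+kg_k)\ge\Psi(S)+k\langle g_k,w_k\rangle .
\]
Also $\Psi(0)=-L/\eta$ and $\Psi(S)\le\langle S,x^\star\rangle$. Summing within each of the $h$ blocks gives
\[
\sum_{k=1}^Kk\langle g_k,w_k-x^\star\rangle\le hL/\eta .
\]
Condition on the steps before $k$. The batch at step $k$ is fresh, so $g_k$ has mean $\mu_k$. Given the batch as well, $e_{J_k}$ has mean $w_k$. Lemma~\ref{lem:stab} with $\theta=\eta k$ therefore gives
\[
\E\langle\mu_k,e_{J_k}-x^\star\rangle=\E\langle g_k,w_k-x^\star\rangle+\E\langle\mu_k-g_k,w_k\rangle\le\E\langle g_k,w_k-x^\star\rangle+\frac{2\alpha^2\eta K}{b}.
\]
Now Lemma~\ref{lem:fw}, the identity $\eta A_K=\lambda h$, and \eqref{eq:basic} yield \eqref{eq:gen}.

For \eqref{eq:tuned}, put $v=\sqrt{\alpha\beta L/(hn\eps)}$, so that $v=\kappa\alpha L/(n\eps)$ and $\kappa v=\beta/h$. If $\kappa>n$, then $24v\ge24\alpha\ln2>2\alpha$ and the claim is trivial. Otherwise $\kappa\le r\le1+\kappa$, and
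\[
\frac L\lambda\le\alpha\sqrt{\frac Ln}+\frac{16\alpha Lr}{n\eps}\le\alpha\sqrt{\frac Ln}+\frac{16\alpha L}{n\eps}+16v,\qquad
\frac{8\alpha^2\lambda}n\le8\alpha\sqrt{\frac Ln},\qquad \frac{8\beta}{hr}\le8v .\qedhere
\]
\end{proof}

For runs with a single step we need a finer bound. Define
\[
\Gamma_j=\mu_{1,j}-\min_{j'}\mu_{1,j'},\qquad \Phi(\lambda)=\ln\sum_je^{-\lambda\Gamma_j}.
\]
On $[0,\infty)$ the function $\Phi$ is nonincreasing, with values in $[0,L]$. It is the same in all phases, because every run starts at the same $x_0$.

\begin{lemma}\label{lem:loc}
If $h=r=1$, then $\E\,\err(x_1)\le\frac2\lambda\big[\Phi(\lambda/2)-\Phi(\lambda)\big]+4\alpha^2\lambda/n+4\beta$.
\end{lemma}
\begin{proof}
Here $b=n$ and $\eta=\lambda$, so $w_1$ maximizes $H(w)-\lambda\langle g_1,w\rangle$. Comparing with the deterministic point $w^\circ=\sm(-\lambda\mu_1)$ gives
\[
\E[H(w_1)-\lambda\langle g_1,w_1\rangle]\ge H(w^\circ)-\lambda\langle\mu_1,w^\circ\rangle .
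\]
Apply Lemma~\ref{lem:stab} and add $\lambda\min_j\mu_{1,j}$ to both sides to get
\[
\E[H(w_1)-\lambda\langle\Gamma,w_1\rangle]\ge\Phi(\lambda)-2\alpha^2\lambda^2/n .
\]
On the other hand, $H(w_1)-\frac\lambda2\langle\Gamma,w_1\rangle\le\Phi(\lambda/2)$ always holds. Subtracting,
\[
\tfrac\lambda2\,\E\langle\Gamma,w_1\rangle\le\Phi(\lambda/2)-\Phi(\lambda)+2\alpha^2\lambda^2/n .
\]
Finally, Lemma~\ref{lem:fw} gives $\err(x_1)\le\Gamma_{J_1}+4\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{DP guarantee.} Each loss enters at most one run of Gibbs-FW. The runs use independent randomness and a fixed starting point. So Lemma~\ref{lem:priv} shows that the predictions are $\eps$-DP.

\medskip\noindent\textbf{Communication cost.} In a joint phase, each client receives $2d$ scalars, returns $2d$, and receives $d$ more. Joint phases have $p\ge1$ and $\eps T/m<2^p\le T$. There are at most $\log_2(2\min\{T,m/\eps\})$ such $p$.

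\medskip\noindent\textbf{Regret upper bound.} Phase $0$ costs at most $2\alpha$. Phase $p\ge1$ costs at most $2^p$ times the expected error of its run.

\emph{Step 1: solo phases.} Here $n=2^{p-1}$. Use \eqref{eq:tuned}, the bound $\err\le2\alpha$, and the inequality $\min\{2,16y\}\le\sqrt{32y}$ with $y=L/(n\eps)$. The error is then $O((\alpha+\sqrt{\alpha\beta})\sqrt{L/(n\eps)})$. Summing over $2^p\le\eps T/m$ gives $O((\alpha+\sqrt{\alpha\beta})\sqrt{TL/m})$, which is $O(R_{\rm tr})$.

\emph{Step 2: late joint phases.} In a joint phase $n=m2^{p-1}$. Put
\[
u_p=\alpha\sqrt{L/n}+\sqrt{\alpha\beta L/(n\eps)} .
\]
A geometric sum gives $\sum_{2^p\le T}2^pu_p=O(R_{\rm tr})$. Call the phase \emph{late} if $\kappa\ge1$ or $n\ge64L/\eps^2$. In either case $\alpha L/(n\eps)\le u_p$, so the error is $O(u_p)$ by \eqref{eq:tuned}.

\emph{Step 3: early joint phases.} In the remaining phases $r=1$ and
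\[
\lambda=\lambda_p:=\frac{\eps m2^{p-1}}{8\alpha}\le\frac{\sqrt{nL}}\alpha,\qquad \beta=\kappa\sqrt{\frac{\alpha\beta L}{n\eps}}\le\sqrt{\frac{\alpha\beta L}{n\eps}} .
\]
Since $\lambda_p/2=\lambda_{p-1}$, Lemma~\ref{lem:loc} bounds the cost of such a phase by
\[
\frac{32\alpha}{m\eps}\big[\Phi(\lambda_{p-1})-\Phi(\lambda_p)\big]+4\cdot2^pu_p .
\]
The brackets are nonnegative and sum to at most $L$. These phases therefore cost $O(R_{\rm tr})$ as well. \qed

\subsection{Proof of Corollary \ref{cor:approx}}

Make every phase $p\ge1$ joint. In \eqref{eq:par}, replace $\kappa$ and $\lambda$ by
\[
\kappa=\Big(\frac{\beta n\eps'}{\alpha L}\Big)^{2/3},\qquad \lambda=\min\Big\{\frac{\sqrt{nL}}\alpha,\frac{\eps'b\sqrt r}{8\alpha}\Big\}.
\]
By Lemma~\ref{lem:priv}, each draw is $\eps_0$-DP with $\eps_0=\eps'/\sqrt r$. An adaptive composition of $r$ such mechanisms is $(\sqrt{2r\ln(1/\delta)}\,\eps_0+r\eps_0(e^{\eps_0}-1),\delta)$-DP \citep[Theorem 3.20]{dr}. The first parameter is at most $\eps/2+2\eps'^2\le\eps$.

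We have $\sqrt r\le1+\sqrt\kappa$ and $r\ge\min\{\kappa,n\}$. So \eqref{eq:gen} bounds the error by
\[
9\alpha\sqrt{\frac Ln}+\frac{16\alpha L}{n\eps'}+24\beta^{1/3}\Big(\frac{\alpha L}{n\eps'}\Big)^{2/3}+\frac{8\beta}n .
\]
Put $n=m2^{p-1}$, multiply by $2^p$, and sum over the phases. \qed

\section{Proofs of Lower Bounds}

Let $\bar x=\frac1N\sum_{i,t}x_{i,t}$. By convexity, $\Reg(T,m)\ge T\,\E\,\err(\bar x)$. We use two families of adversaries.

\medskip\noindent\textbf{Hidden expert.} The loss is $-\alpha\langle z,x\rangle$, where $z\in\{\pm1\}^d$ has independent coordinates. Under $P_0$ all coordinates are uniform. Under $P_j$, coordinate $j$ has mean $\nu$ and the others are uniform. After the game, choose $(i,t)$ uniformly with public coins, and let client $i$ announce an index $\hat J\sim x_{i,t}$. The regret under $P_j$ equals
\begin{equation}\label{eq:hid}
\alpha\nu T\,P_j(\hat J\ne j).
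\end{equation}

\noindent\textbf{Hidden set.} Put $\beta_1=\infty$, and $\beta_k=\beta/k$ for $k\ge2$. Fix $k\ge1$ and $0<\gamma\le\min\{\alpha,\beta_k\}$. For $z\in\{0,1\}^d$, the loss is
\[
-\alpha\langle z,x\rangle+\sum_j\phi(x_j).
\]
Here $\phi=0$ if $k=1$. Otherwise $\phi(0)=0$ and $\phi'(y)=\gamma\min\{ky,1\}$. This loss is convex, $\alpha$-Lipschitz and $\beta$-smooth on $\X$. For a $k$-subset $U\subseteq[d]$, under $P_U$ we take $z=\mathbf 1_U$ with probability $\gamma/\alpha$, and $z=0$ otherwise. Under $P_\emptyset$ we always take $z=0$. Define
\[
\hat U=\{j:\bar x_j\ge1/(2k)\},\qquad O_U=\{|\hat U\cap U|\ge k/2\},
\]
and write $\mathrm{avg}_U$ for the average over all $k$-subsets.

\begin{lemma}\label{lem:set}
Let $64k^2\le d$. Then $\mathrm{avg}_UP_\emptyset(O_U)\le d^{-k/4}$. Moreover, if $\mathrm{avg}_UP_U(O_U)\le1/2$, then the regret under some $P_U$ is at least $\gamma T/32$.
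\end{lemma}
\begin{proof}
We have $|\hat U|\le2k$, and the law of $\hat U$ under $P_\emptyset$ does not depend on $U$. Draw the $k$ elements of $U$ without replacement. A union bound over sets of $\lceil k/2\rceil$ draws bounds the first average by $2^k(2k/d)^{k/2}\le d^{-k/4}$.

For $k\ge2$ and $y\ge0$, we have $\phi(y)\ge0$ and $\phi(y)-\gamma y=\frac\gamma{2k}[(1-ky)_+^2-1]$. Under $P_U$, comparison with the point $\mathbf 1_U/k$ gives
\[
\err(\bar x)\ge\frac\gamma{2k}\sum_{j\in U}(1-k\bar x_j)_+^2\ge\frac{\gamma}{8k}|U\setminus\hat U| .
\]
For $k=1$ and $U=\{j\}$ the same bound holds, since $\err(\bar x)=\gamma(1-\bar x_j)$. Hence $\err(\bar x)\ge\gamma/16$ outside $O_U$.
\end{proof}

Let $Y$ be the number of nonzero vectors $z$ among $n$ draws from $P_U$. It is binomial, and $e^\eps-1\le2\eps$. Its moment generating function and Jensen's inequality give
\begin{equation}\label{eq:bin}
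\E e^{\eps Y}\le e^{2n\eps\gamma/\alpha},\qquad \E e^{-\eps Y}\ge e^{-n\eps\gamma/\alpha}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lb}

It suffices to prove a lower bound for each term of $R_{\rm tr}$ separately, capped at $\alpha T$.

\emph{Step 1: the first round.} Some expert $j$ has expected weight at most $1/d$ in round $1$, averaged over the clients. The deterministic loss $-\alpha x_j$ then gives regret at least $\alpha/2$.

\emph{Step 2: the statistical term.} Use the hidden expert with $\nu=\min\{1,\sqrt{L/(4N)}\}$. For the full data, $\mathrm{KL}(P_j\|P_0)\le N\nu^2\le L/4$. Fano's inequality gives
\[
\frac1d\sum_jP_j(\hat J=j)\le\frac{L/4+\ln2}{L}\le\frac12 .
\]
By \eqref{eq:hid}, the regret under some $P_j$ is $\Omega(\min\{\alpha T,\alpha\sqrt{TL/m}\})$.

\emph{Step 3: the privacy terms.} Use the hidden set with $64k^2\le d$ and
\[
\gamma=\min\Big\{\alpha,\ \frac{\alpha kL}{16N\eps},\ \beta_k\Big\}.
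\]
Group privacy and \eqref{eq:bin} give $P_U(O_U)\le e^{2N\eps\gamma/\alpha}P_\emptyset(O_U)\le d^{k/8}P_\emptyset(O_U)$. By Lemma~\ref{lem:set}, the average over $U$ is at most $d^{-k/8}\le1/4$, and the regret under some $P_U$ is at least $\gamma T/32$.

The choice $k=1$ gives the term $\alpha L/(m\eps)$. For the remaining term, let $\kappa=\sqrt{\beta N\eps/(\alpha L)}$, so that
\[
\sqrt{\frac{\alpha\beta TL}{m\eps}}=\kappa\,\frac{\alpha L}{m\eps}.
\]
If $\kappa<1$, this term is already covered. Otherwise take $k=\lfloor\min\{\kappa,N\}\rfloor$. The hypothesis on $d$ gives $64k^2\le d$, and $k\le\kappa$ gives $\beta_k\ge\alpha kL/(N\eps)$. Hence $\gamma\ge\frac1{32}\min\{\alpha,\alpha\kappa L/(N\eps)\}$, as required. \qed

\subsection{Proofs of Theorem \ref{thm:unlb} and Proposition \ref{prop:comm}}\label{app:unlb}

In both families, the data $Z_i$ of client $i$ take finitely many values. Each item of a transcript $\Pi$ is produced either by the server, which has no data, or by one client from its data, its coins and earlier items. Multiplying the conditional densities of the items gives the usual product form
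\begin{equation}\label{eq:rect}
\mathbb P(\Pi\in d\pi\mid Z_1,\dots,Z_m)=\prod_{i=1}^mq_i(\pi,Z_i)\,Q(d\pi),
\end{equation}
where the measure $Q$ does not depend on the data. In particular, independent datasets $Z_i$ remain independent given $\Pi$.

\begin{lemma}\label{lem:info}
Consider the hidden expert with $d\ge8$ and $\nu=s/\sqrt T\in(0,1/2]$. Put
\[
\rho=s^2+s\sqrt{2\ln(16m)},\qquad \sigma=e^{2\rho}-1 .
\]
Let $\Pi$ satisfy \eqref{eq:rect} and contain $\hat J$. Let $I$ be the mutual information under $P_0$ between $\Pi$ and the data. If $I\le d/(288\sigma^2)$, then the regret under some $P_j$ is at least $\alpha s\sqrt T/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} The likelihood ratio of $P_j$ to $P_0$ for client $i$ is $\Lambda_{ij}=\prod_t(1+\nu z_{i,t,j})$. Let $W=\nu\sum_tz_{i,t,j}$. Since
\begin{equation}\label{eq:log}
y-y^2\le\ln(1+y)\le y\qquad(y\ge-1/2),
\end{equation}
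we have $W-s^2\le\ln\Lambda_{ij}\le W$. The mean of $W$ is $s^2$ under $P_j$ and $0$ under $P_0$. By Hoeffding's inequality, both $P_j(\Lambda_{ij}>e^\rho)$ and $P_0(\Lambda_{ij}<e^{-\rho})$ are at most $1/(16m)$.

Let $\Lambda'_{ij}$ be $\Lambda_{ij}$ clipped to $[e^{-\rho},e^\rho]$. The two tail bounds give $\E_0|\Lambda_{ij}-\Lambda'_{ij}|\le1/(8m)$. Define $\xi_{ij}=\Lambda'_{ij}/\E_0\Lambda'_{ij}-1$. Under $P_0$ the variables $\xi_{ij}$ are independent, centered and bounded by $\sigma$. Normalizing changes $\Lambda'_{ij}$ by $|\E_0\Lambda'_{ij}-1|$ in mean absolute value, so $\E_0|\Lambda_{ij}-1-\xi_{ij}|\le1/(4m)$. The law $\tilde P_j$ with density $\prod_i(1+\xi_{ij})$ relative to $P_0$ is therefore within total variation $1/8$ of $P_j$.

\emph{Step 2: orthogonality.} Let $a_{ij}=\E_0[\xi_{ij}\mid\Pi]$ and $v_j=\sum_i\E_0a_{ij}^2$. By conditional independence, the likelihood ratio of $\Pi$ under $\tilde P_j$ relative to $P_0$ is $\prod_i(1+a_{ij})$. For the same reason, $\E_0[a_{ij}a_{i'j}]=\E_0[\xi_{ij}\xi_{i'j}]=0$ for $i\ne i'$. We claim that
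\[
\Big(1-\prod_i(1+a_{ij})\Big)_+\le\Big|\sum_ia_{ij}\Big|+4\sum_ia_{ij}^2 .
\]
If some $a_{ij}<-1/2$, the right side exceeds $1$. Otherwise \eqref{eq:log} shows that the product is at least $1+\sum_ia_{ij}-\sum_ia_{ij}^2$. This proves the claim.

Taking expectations, the total variation between the laws of $\Pi$ under $\tilde P_j$ and $P_0$ is at most $\min\{1,\sqrt{v_j}+4v_j\}\le3\sqrt{v_j}$.

\emph{Step 3: information.} Let $I(\pi)$ be the KL divergence of the posterior of the data given $\Pi=\pi$ from the prior $P_0$, so that $\E_0I(\Pi)=I$. For any real array $\theta$, the Donsker--Varadhan inequality and Hoeffding's lemma give
\[
\sum_{i,j}\theta_{ij}a_{ij}(\pi)\le I(\pi)+\ln\E_0e^{\sum_{i,j}\theta_{ij}\xi_{ij}}\le I(\pi)+\frac{\sigma^2}2\sum_{i,j}\theta_{ij}^2 .
\]
Choose $\theta_{ij}=a_{ij}(\pi)/\sigma^2$ and average over $\pi$ to get $\sum_jv_j\le2\sigma^2I$. Combining the three steps with Cauchy--Schwarz,
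\[
\frac1d\sum_jP_j(\hat J=j)\le\frac1d+\frac18+3\sqrt{\frac{2\sigma^2I}{d}}\le\frac12 .
\]
The lemma follows from \eqref{eq:hid}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comm}]
Let $\Pi$ consist of the public coins, the messages and $\hat J$. Then $I\le B\ln2+L$. Take $s=3/\sqrt M$. For large $C$ we have $s\le1/2$ and $\rho\le1/2$, so $\sigma\le4\rho$ and $\sigma^2=O(\ln(2m)/M)$. The assumed regret is less than $\alpha s\sqrt T/2$. Lemma~\ref{lem:info} therefore gives
\[
B\ln2+L>\frac d{288\sigma^2}=\Omega\Big(\frac{Md}{\ln(2m)}\Big).
\]
For large $C$ the middle quantity is at least $2L$, so the term $L$ can be absorbed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unlb}]
Again we treat each term separately, capped at $\alpha T$. A transcript $\eps$-DP algorithm is $\eps$-DP. So Theorem~\ref{thm:lb} gives the term $\sqrt{\alpha\beta TL/(m\eps)}$, and with it the fourth term of $R_{\rm un}$.

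\emph{Step 1: the statistical term.} Appending $\hat J$ to the private transcript is post-processing. By group privacy, the laws of $\Pi$ for any two datasets have density ratio at most $e^{N\eps}$. Thus $I\le N\eps\le\sqrt d$.

Take $s=\min\{\sqrt T/2,\sqrt L/20\}$. Since $16m\le d$, we have $\rho\le(1/400+\sqrt2/20)L\le0.075L$, and so $\sigma^2\le e^{4\rho}\le d^{0.3}$. For large $C$, we get $288\sigma^2I\le288d^{0.8}\le d$. Lemma~\ref{lem:info} now gives regret $\Omega(\alpha\min\{T,\sqrt{TL}\})$. This also covers the first term of $R_{\rm un}$.

\emph{Step 2: a second-moment bound.} Let $\omega=\alpha/(T\eps\sqrt m)$. Use the hidden set with $k\in[m]$ and
\[
\gamma=\min\{\alpha,\ \omega\sqrt k/4,\ \beta_k\}.
\]
Under pure DP, all laws of $\Pi$ are mutually absolutely continuous. Fix $U$, and define
\[
1+a_i(\pi)=\E_{Z_i\sim P_U}\frac{q_i(\pi,Z_i)}{q_i(\pi,0)} .
\]
If $Z_i$ has $Y$ nonzero vectors, group privacy places the ratio in $[e^{-\eps Y},e^{\eps Y}]$ almost surely. Since $2T\eps\gamma/\alpha\le\frac12\sqrt{k/m}\le\frac12$, inequality \eqref{eq:bin} gives $|a_i|\le\sqrt{k/m}$.

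For $G\subseteq[m]$, suppose that the clients in $G$ draw from $P_U$ and the others from $P_\emptyset$. By \eqref{eq:rect}, the likelihood ratio of $\Pi$ relative to $P_\emptyset$ is $\prod_{i\in G}(1+a_i)$, so this product has mean $1$ under $P_\emptyset$. Inclusion--exclusion gives $\E_\emptyset\prod_{i\in G}a_i=0$ for every nonempty $G$. Consequently,
\[
\E_\emptyset\prod_{i=1}^m(1+a_i)^2\le\E_\emptyset\prod_{i=1}^m\Big(1+\frac km+2a_i\Big)=\Big(1+\frac km\Big)^m\le e^k .
\]
By Cauchy--Schwarz, $P_U(O_U)\le\sqrt{e^kP_\emptyset(O_U)}$. By Jensen's inequality and Lemma~\ref{lem:set}, the average over $U$ is at most $(e/d^{1/4})^{k/2}\le1/2$. So the regret under some $P_U$ is at least $\gamma T/32$.

\emph{Step 3: choice of $k$.} Put $k_*=(\beta/\omega)^{2/3}$. The second, third and fourth terms of $R_{\rm un}$ equal
\[
T\omega,\qquad T\omega\sqrt{k_*},\qquad T\omega\sqrt{k_*}\,(k_*/m)^{1/4}.
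\]
The choice $k=1$ gives the second term. If $1\le k_*\le m$, the choice $k=\lfloor k_*\rfloor$ gives the third, because $\beta_k\ge\beta/k_*=\omega\sqrt{k_*}$. If $k_*<1$, the third term is at most the second. If $k_*>m$, it is at most the fourth.
\end{proof}

\section{Proofs for Fed-Local}\label{app:un}

\begin{lemma}\label{lem:search}
In group search, the messages of each client are $\eps$-DP in its losses, and $\E\,\err(x_K)$ is at most \eqref{eq:B2}.
\end{lemma}
\begin{proof}
Replacing one loss changes $\hat\mu_i$ by at most $2\alpha/n$ in $\ell_\infty$. A difference of two minima therefore has sensitivity at most $4\alpha/n$. So each message is $(\eps/D)$-DP, and a client sends at most $D$ of them.

For accuracy, fix step $k$ and condition on $x_{k-1}$, which is independent of the data of group $k$. Write $\mu=\nabla F(x_{k-1})$ and $m'=\lfloor m/K\rfloor\ge m/(2K)$. At one level of the search, let $\theta=\min_{j\in V_0}\mu_j-\min_{j\in V_1}\mu_j$. Let $\hat\theta$ be the average message and $\zeta$ the average of its Laplace noises. The value $\min_{j\in V}\mu_j$ increases only if the wrong part is kept. In that case it increases by
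\[
|\theta|\le|\hat\theta-\theta|\le\frac2{m'}\sum_i\|\hat\mu_i-\mu\|_\infty+|\zeta| .
\]
The right side does not depend on the adaptively chosen sets. The sub-Gaussian maximal inequality gives
\[
\E\|\hat\mu_i-\mu\|_\infty\le\alpha\sqrt{2\ln(2d)/n}\le2\alpha\sqrt{L/n}.
\]
The variance of the Laplace distribution gives
\[
\E|\zeta|\le\sqrt{\frac2{m'}}\cdot\frac{4\alpha D}{n\eps}\le8D\omega_n\sqrt K .
\]
Summing over at most $D$ levels,
\[
\E\langle\mu,e_{J_k}-x^\star\rangle\le\E\big[\mu_{J_k}-\min_j\mu_j\big]\le4D\alpha\sqrt{L/n}+8D^2\omega_n\sqrt K .
\]
Lemma~\ref{lem:fw} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:un}]
\textbf{DP guarantee.} A loss is used in at most one phase, and only by its owner. Changing it affects only the conditional laws of that client's messages in that phase, given the earlier transcript. By Lemmas~\ref{lem:priv} and~\ref{lem:search}, the product of these conditional densities changes by a factor of at most $e^\eps$. The predictions are functions of the messages.

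\medskip\noindent\textbf{Communication cost.} In either procedure, a client exchanges $O(d+D)=O(d)$ scalars per phase.

\medskip\noindent\textbf{Regret upper bound.} Phase $0$ costs at most $2\alpha$. The error in phase $p\ge1$ is at most \eqref{eq:B1} with $n=2^{p-1}$. Multiplying by $2^p$ and summing gives the second expression in the minimum.

For the first expression, let $k_*=(\beta/\omega_n)^{2/3}$. If $k_*\le m$, use \eqref{eq:B2} with $K=\max\{1,\lceil k_*\rceil\}$. Then
\[
\omega_n\sqrt K\le\omega_n+\beta^{1/3}\omega_n^{2/3},\qquad \beta/K\le\beta^{1/3}\omega_n^{2/3}.
\]
If $k_*>m$, then $\beta>m\alpha/(n\eps)$. Hence $\alpha/(n\eps)\le\sqrt{\alpha\beta/(mn\eps)}$, and we use \eqref{eq:B1}. In both cases the error is
\[
O\Big(L^2\Big[\frac\alpha{\sqrt n}+\frac{\alpha}{n\eps\sqrt m}+\Big(\frac{\alpha^2\beta}{mn^2\eps^2}\Big)^{1/3}+\sqrt{\frac{\alpha\beta}{mn\eps}}\Big]\Big).
\]
Multiply by $2^p=2n$ and sum over $2^p\le T$. The second term contributes the same amount in each of at most $\log_2T$ phases, and the other three form increasing geometric series. The total is $O(L^2\ln(2T)\,R_{\rm un})$.
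\end{proof}

\end{document}
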